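# A TRAINABLE CRITIC IS AN EXPLORER: LAST-LAYER EXPLORATION FROM GRADIENT-BASED PREDICTION ALONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A popular way to explore in deep reinforcement learning (RL) is to place an elliptical bonus on the last layer of the value network. We ask when a learned last layer makes this provably efficient. The usual training losses are not enough: an embedding can minimize both the Bellman loss and the inverse dynamics loss and still incur linear regret for exponentially many episodes. We repair this with one auxiliary regression task, whose targets are obtained by training the critic on all-zero labels. The resulting algorithm, *ProbeUCB*, solves a Block MDP with $k$ latent states in polynomial time, with a last layer of width $k+1$, whenever functions of the latent state can be learned efficiently from statistical queries. This covers noisy gradient descent on any architecture, with no kernel approximation. The analogous reduction is known to be impossible for black-box regression. The theorem extends to low-rank MDPs when the learner is agnostic. For linearized networks we also remove the rank assumption, and obtain polynomial sample complexity that depends on neither the number of parameters nor the information gain.

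## 1 INTRODUCTION

Exploration with neural networks is supported by two kinds of theory, and both ask for more than practitioners supply. Kernel-based analyses [26] keep a covariance matrix over all $n$ network parameters, and their bounds grow with the information gain of the tangent kernel. Analyses of representation learning [3; 19; 20; 23; 27] allow learned features, but they assume oracles for likelihood maximization, regression on pairs of observations, or nested min-max problems. Being able to train a value network is not known to provide any of these oracles.

The authors of *Litee* [1] propose something simpler. They write the critic as $Q(s,a)=\boldsymbol\theta^\top\phi(s,a)$ and add the bonus $\|\phi(s,a)\|_{\boldsymbol A^{-1}}$, where $\boldsymbol A$ is the $d\times d$ covariance matrix of the last layer. Their variant *Litee+* also trains $\phi$ with an inverse dynamics loss. Their thesis is that the networks an RL algorithm already learns contain what is needed for exploration. Their regret bound does not establish this. It is confined to the tangent-kernel regime, has a term proportional to the number of episodes, and leaves a concentration step open.

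There is also a strong reason to doubt the thesis. Golowich, Moitra and Rohatgi [12] showed that exploration is harder than prediction: no efficient algorithm solves Block MDPs given only a regression oracle.

We show that the thesis holds when the critic is trained through approximate averages, as in noisy gradient descent. Such a learner reveals more than its final prediction. Suppose we run it on labels that are all zero, and record the functions that it correlates with the labels. Every nontrivial target it could have learned must correlate with one of them. Otherwise it could not have told that target from its negative. The recorded functions therefore detect the latent state before any reward has been seen. We train the last layer to predict a few random combinations of them one step ahead, and prove that the usual bonus on this layer explores efficiently.

We make three contributions. First, we show that the losses of *Litee* and *Litee+* do not by themselves give a useful embedding (Proposition 4.1). Second, we reduce RL in Block MDPs and low-rank MDPs to statistical-query regression, with an embedding of dimension $k+1$ (Theorem 4.2 and Corollary 4.3). This is our main result. Third, for linearized networks we remove both the rank and the information gain from the sample complexity (Theorem 4.4).

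## 2 RELATED WORK

**Last-layer exploration.** Neural-linear Thompson sampling [21], Neural-LinUCB [25], E3B [14] and *Litee* [1] apply linear bandit rules to a learned embedding. Calvo-Ordoñez et al. [8] give empirical evidence that last-layer uncertainty can be too small. Proposition 4.1 is an elementary example in the spirit of the counterexamples to inverse dynamics in [20].

**Exploration and supervised learning.** The closest works are [12] and [22]. Besides the oracle lower bound above, [12] separates reward-free exploration from regression under a cryptographic assumption. Rohatgi and Foster [22] identify regression on *pairs* of observations as the minimal oracle for reward-free RL in Block MDPs. They also give cryptographic evidence that realizable regression is insufficient in low-rank MDPs. Ordinary regression was known to suffice under a separation condition [9], nearly deterministic dynamics [10], or resets [22]. We need none of these, and no reachability assumption. A recent algorithm for low-rank MDPs [15] uses a supervised oracle to fit a transition model. Oracle-free algorithms are known for sparse linear MDPs [13].

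Table 1: What each method needs in order to explore.

| Method | Setting | Requirement |
|---|---|---|
| HOMER [20] | Block MDP | regression on pairs, policy optimization |
| FLAMBE [3], Rep-UCB [23] | low rank | likelihood maximization over models |
| BRIEE [27], VoX [19] | Block MDP, low rank | nested min-max optimization |
| Yang et al. [26] | backups of bounded norm | $n\times n$ matrix, small information gain |
| Theorem 4.2 | Block MDP, low rank | statistical-query regression (agnostic for low rank) |
| Theorem 4.4 | backups of bounded norm | gradient descent, few actions |

**Borrowed techniques.** Statistical queries are due to Kearns [16], and their split into label-free and correlational parts to [6]. Running a learner on uninformative answers is the classical way to extract correlating functions from it [5; 11]. Malach et al. [18] use this idea to show that success of gradient descent can force an edge for the tangent kernel. Relating noisy gradient descent to statistical queries is standard [2]. Predicting features of the future underlies predictive state representations [17], and random target features were used empirically in [7]. Our optimism proof adapts the look-back arguments of [13; 19; 23; 27], and Lemma C.1 is a coverability bound in the spirit of [24]. To our knowledge, the use of a learner's own queries to drive exploration, and the resulting theorems, are new.

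## 3 METHODOLOGY

We write $\|\cdot\|$ for the Euclidean norm, $\|\boldsymbol x\|_{\boldsymbol A}^2=\boldsymbol x^\top\boldsymbol A\boldsymbol x$, $\|f\|_\nu^2=\mathbb E_\nu f^2$ and $[j]=\{1,\dots,j\}$. The map $\Pi$ is projection onto the Euclidean unit ball. Running time counts arithmetic operations and Gaussian draws.

### 3.1 PRELIMINARY

An episodic MDP has state spaces $\mathcal S_1,\dots,\mathcal S_H$, a set of $K$ actions, a fixed initial distribution and transitions $\mathbb P_h$. State spaces are countable, only to avoid measure theory. The observed reward $\tilde r_h\in[0,1/H]$ has mean $r_h(s,a)$, so returns lie in $[0,1]$. The value of a policy is $J(\pi)$. The optimal quantities are $J^*,V_h^*,Q_h^*$, and $\pi$ is *$\varepsilon$-optimal* if $J(\pi)\ge J^*-\varepsilon$. The agent can only run episodes from the initial distribution.

Let $\mathbb P_hf(s,a)=\mathbb E[f(s_{h+1})\mid s_h=s,a_h=a]$, with $\mathbb P_Hf=0$. The *backups* at step $h$ form the class
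$$\mathcal F_h=\{s\mapsto c\,r_h(s,a)+\mathbb P_hf(s,a):\ a\in[K],\ |c|\le1,\ |c|/H+\|f\|_\infty\le1\}.$$
Its members take values in $[-1,1]$, and it is closed under multiplication by scalars in $[-1,1]$. A distribution on $\mathcal S_h$ is *reachable* if it is the law of $s_h$ under a mixture of policies.

The MDP has *rank at most $k$* if, for each $h$, the distributions $\mathbb P_h(\cdot\mid s,a)$ span a space of dimension at most $k$. It is a *Block MDP* with $k$ latent states if there is an unknown decoder $z$, with values in $[k]$, such that $r_h(s,a)$ depends only on $(z(s),a)$ and
$$\mathbb P_h(s'\mid s,a)=p_h\big(z(s')\mid z(s),a\big)\,o_{h+1}\big(s'\mid z(s')\big).$$
Here $p_h$ is the latent transition and $o_{h+1}$ is the emission distribution. Such an MDP has rank at most $k$.

**Definition 3.1 (Statistical-query learner).** The learner receives a step $h$ and an accuracy $\eta\in(0,1)$. It faces an unknown distribution $\nu$ on $\mathcal S_h$ and an unknown target $w:\mathcal S_h\to[-1,1]$. It makes at most $q(\eta)$ adaptive queries and outputs $\hat f:\mathcal S_h\to[-1,1]$. A query is a pair of maps $v^0,v$ from $\mathcal S_h$ to the unit ball of $\mathbb R^n$. A *valid answer* is any vector within distance $\tau(\eta)$ of
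$$\mathbb E_\nu[v^0+w\,v].$$
Without loss of generality $\tau(\eta)\le\eta$.

The learner *fits* $w$ if $\|\hat f-w\|_\nu\le\eta$ with probability at least $2/3$ over its own coins. This must hold for every $\eta$, every reachable $\nu$, and every rule that picks valid answers as a function of the queries so far. The learner *competes on* $w$ if the same holds with the weaker conclusion
$$\|\hat f-w\|_\nu^2\le\inf_{f\in\mathcal F_h}\|f-w\|_\nu^2+\eta^2.\tag{1}$$

For $w\in\mathcal F_h$ the two notions coincide. The case $n=1$ is the model of [16] with $\pm1$ labels of conditional mean $w$, since every function of such a label is affine in it. The gradient of $\frac12\|f_{\boldsymbol W}-w\|_\nu^2$ is the query $v^0=f_{\boldsymbol W}\nabla f_{\boldsymbol W}$, $v=-\nabla f_{\boldsymbol W}$. Given examples $(s,y)$ with $\mathbb E[y\mid s]=w(s)$, we answer a query by averaging $v^0(s)+y\,v(s)$.

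### 3.2 *ProbeUCB*: EXPLORATION WITH THE CRITIC'S OWN QUERIES

In round $t$ the algorithm holds policies $\pi_1,\dots,\pi_t$. To collect data for step $h$, it draws $i\in[t]$ and $j\in[h]$ uniformly, follows $\pi_i$ before step $j$, and acts uniformly from step $j$ on. Let $\nu_h$, $D_h$ and $\nu_h'$ be the resulting laws of $s_h$, $(s_h,a_h)$ and $s_{h+1}$. If $\rho_h^\pi$ denotes the law of $s_h$ under $\pi$, then pointwise
$$\nu_h'\le2\nu_{h+1},\qquad\sum_{i\le t}\rho_h^{\pi_i}\le tH\,\nu_h.\tag{2}$$

**Algorithm 1** *ProbeUCB* (parameters are in Appendix A)

Choose any $\pi_1$. For $t=1,\dots,T$, set $V_{H+1}=0$ and do the following for $h=H,\dots,1$.

1. **Probe.** Run the learner $m$ times at accuracy $\zeta$ on $\nu_h'$, with all labels zero. Concatenate the maps $v$ from all its queries and divide by $\sqrt{m\,q(\zeta)}$, obtaining $\boldsymbol v$. Draw a standard Gaussian matrix $\boldsymbol\Xi$ with $\ell$ rows, and set $g=\Pi(\boldsymbol\Xi\boldsymbol v/L)$. If $h=H$, set $g=0$ instead.
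2. **Fit.** For each action $a$, sample $s_h\sim\nu_h$ and play $a$. Use the learner to regress each coordinate of $\big(\tilde r_h+V_{h+1}(s_{h+1}),\,g(s_{h+1})\big)$ on $s_h$. Call the result $\phi_h(s,a)\in\mathbb R^d$, where $d=\ell+1$, and call its first coordinate $\phi_{h,0}$.
3. **Covariance.** Draw $N$ fresh pairs from $D_h$ and set $\boldsymbol A_h=\lambda\boldsymbol I+\sum_{i\le N}\phi_h(s_i,a_i)\phi_h(s_i,a_i)^\top$.
4. **Act.** Set $Q_h=\phi_{h,0}+\beta_h$ with $\beta_h=2\|\phi_h\|_{\boldsymbol A_h^{-1}}$. Let $\pi_{t+1}$ be greedy for $Q_h$ at step $h$. Let $V_h$ be $\max_aQ_h(\cdot,a)$ clipped to $[0,(H-h+1)/H]$.

Return the policy among $\pi_2,\dots,\pi_{T+1}$ with the best Monte Carlo value.

Step 4 is the UCB rule of *Litee*. Step 2 combines the Bellman loss with an auxiliary loss, as *Litee+* does, but it predicts the *probes* $g$ in place of the action. The bonus uses predicted probes and not their observed values, so emission noise is averaged out.

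## 4 THEORETICAL ANALYSIS

We begin with the reason for changing the auxiliary loss. All proofs are in Appendix B.

**Proposition 4.1.** *For every $H$ there is a family of deterministic MDPs, with two actions and four states per step, and an embedding $\phi^\circ\in\mathbb R^4$ with the following properties.*

1. *Until a reward is observed, a linear head on $\phi^\circ$ fits the Bellman targets exactly, for any next-step value computed from $\phi^\circ$, including any bonus. Consecutive embeddings determine the action exactly.*
2. *Suppose an agent sees states only through $\phi^\circ$ until its first reward. Then for each $M\le2^{H-1}$, its expected regret over $M$ episodes is at least $MJ^*/2$ on some member of the family.*

So no guarantee can follow merely from minimizing the two losses, whether the last layer uses UCB or Thompson sampling. The proposition does not claim that a particular optimizer finds $\phi^\circ$.

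**Theorem 4.2.** *Let $\varepsilon\in(0,1)$, and suppose that one of the following holds at every step.*

*(i) The MDP is a Block MDP with $k$ latent states, and the learner fits every $[-1,1]$-valued function of the latent state.*

*(ii) The MDP has rank at most $k$, and the learner competes on every $[-1,1]$-valued target.*

*Then Algorithm 1 with $d=k+1$ returns an $\varepsilon$-optimal policy with probability at least $9/10$. It calls the learner at two accuracies $\zeta$ and $\eta$, where*
$$1/\zeta=\mathrm{poly}(k,K,H,1/\varepsilon),\qquad1/\eta=\mathrm{poly}\big(1/\zeta,\,q(\zeta),\,1/\tau(\zeta)\big).$$
*It uses $\mathrm{poly}(1/\eta,q(\eta),1/\tau(\eta))$ episodes. Its running time is such a polynomial times $n+c_0$, where $c_0$ bounds the cost of running the learner and of evaluating one of its queries or outputs.*

In particular, a polynomial-time statistical-query learner gives a polynomial-time RL algorithm. The only matrix that Algorithm 1 inverts has size $(k+1)\times(k+1)$. By [12], the learner cannot be replaced by a black-box regression oracle.

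**Corollary 4.3 (Gradient descent on any architecture).** *Consider a Block MDP and a network $f_{\boldsymbol W}$ with $\boldsymbol W\in\mathbb R^n$, $|f_{\boldsymbol W}|\le1$ and $\|\nabla_{\boldsymbol W}f_{\boldsymbol W}\|\le1$. Train it from any random initialization by gradient descent on $\frac12\|f_{\boldsymbol W}-w\|_\nu^2$, adding $\mathcal N(\boldsymbol 0,\sigma(\eta)^2\boldsymbol I)$ noise to each gradient. Suppose that $q(\eta)$ steps reach $\|f_{\boldsymbol W}-w\|_\nu\le\eta$ with probability at least $5/6$, for every $\eta$, every reachable $\nu$ and every $[-1,1]$-valued function $w$ of the latent state. Then Theorem 4.2 applies with $\tau=\min\{\eta,\sigma/(3\sqrt q)\}$.*

The weights may move arbitrarily far from initialization. The number of episodes depends on $n$ only through $q$ and $\sigma$. The probes are built from sums of random directional derivatives of the network along its zero-label runs.

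Theorem 4.2 also applies to classical learners. For example, let $k=2$ and let the decoder be a halfspace on the Boolean cube, with no margin. Halfspaces are learnable from statistical queries [4]. Every function of the latent state has the form $w=c+c'z$. If $c'$ is small, a constant fits $w$. Otherwise queries about $z$ can be answered from queries about $w$ once $(c,c')$ is guessed on a fine grid, and further queries select the best guess. These MDPs are thus solvable in polynomial time with no oracle.

Our last result concerns linearized networks, the regime studied in [1; 26]. Its hypothesis is the closure assumption of [26], and it needs no rank condition.

**Theorem 4.4.** *Let $\Phi_h:\mathcal S_h\to\mathbb R^n$ be known maps with $\|\Phi_h\|\le1$. Suppose every member of $\mathcal F_h$ equals $\langle\boldsymbol W,\Phi_h\rangle$ for some $\|\boldsymbol W\|\le B$, where $B\ge1$. Run Algorithm 1 with projected gradient descent as the learner and with $\boldsymbol v=\Phi_{h+1}$. It returns an $\varepsilon$-optimal policy with probability at least $9/10$. The dimension $d$, the number of episodes and the number of feature evaluations are $\mathrm{poly}(B,K,H,1/\varepsilon)$. The remaining time is $n\cdot\mathrm{poly}(B,K,H,1/\varepsilon)$.*

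Up to scaling, $\Phi_{h+1}$ is what Step 1 would record, because gradient descent from $\boldsymbol W=\boldsymbol 0$ never moves on zero labels. State-action features are covered by stacking them over actions, which multiplies $B$ by $\sqrt K$.

The bounds of [26] depend polynomially on the information gain. For nearly orthogonal features, that quantity grows linearly for about $n$ episodes, during which the bounds are vacuous. Theorem 4.4 has no such dependence. In exchange it depends polynomially on $K$ and uses a fixed initial distribution.

In both theorems, $O(\log(1/\delta))$ repetitions followed by Monte Carlo selection raise the success probability to $1-\delta$. When the sample complexity is polynomial in $1/\varepsilon$, committing to the returned policy gives regret $O(M^{1-c})$ over $M$ episodes for some $c>0$.

## 5 CONCLUSION

In Block MDPs, a critic that can be trained by noisy gradient descent can also be made to explore, through a bonus on a last layer of width $k+1$. The known gap between exploration and prediction thus disappears for statistical-query learners. Our guarantees establish polynomial complexity and not practical rates. The exponents are large, we do not obtain $\sqrt M$ regret, and we report no experiments. The algorithm also retrains on fresh episodes and stores its probes, so unlike *Litee* it adds parameters.

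## REFERENCES

[1] Anonymous. The critic as an explorer: Lightweight and provably efficient exploration for deep reinforcement learning. Manuscript.

[2] E. Abbe, C. Sandon. On the universality of deep learning. NeurIPS 2020.

[3] A. Agarwal, S. Kakade, A. Krishnamurthy, W. Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. NeurIPS 2020.

[4] A. Blum, A. Frieze, R. Kannan, S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. Algorithmica, 1998.

[5] A. Blum et al. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC 1994.

[6] N. Bshouty, V. Feldman. On using extended statistical queries to avoid membership queries. JMLR, 2002.

[7] Y. Burda et al. Large-scale study of curiosity-driven learning. ICLR 2019.

[8] S. Calvo-Ordoñez et al. Richer Bayesian last layers with subsampled NTK features. arXiv:2602.01279.

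[9] S. Du et al. Provably efficient RL with rich observations via latent state decoding. ICML 2019.

[10] Y. Efroni et al. Provably filtering exogenous distractors using multistep inverse dynamics. ICLR 2022.

[11] V. Feldman. Evolvability from learning algorithms. STOC 2008.

[12] N. Golowich, A. Moitra, D. Rohatgi. Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. FOCS 2024.

[13] N. Golowich, A. Moitra, D. Rohatgi. Exploring and learning in sparse linear MDPs without computationally intractable oracles. STOC 2024.

[14] M. Henaff, R. Raileanu, M. Jiang, T. Rocktäschel. Exploration via elliptical episodic bonuses. NeurIPS 2022.

[15] R. Huang, D. Li, Y. Liang, J. Yang. Breaking the computational barrier: Provably efficient actor-critic for low-rank MDPs. arXiv:2605.01242.

[16] M. Kearns. Efficient noise-tolerant learning from statistical queries. JACM, 1998.

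[17] M. Littman, R. Sutton, S. Singh. Predictive representations of state. NeurIPS 2001.

[18] E. Malach, P. Kamath, E. Abbe, N. Srebro. Quantifying the benefit of using differentiable learning over tangent kernels. ICML 2021.

[19] Z. Mhammedi, A. Block, D. Foster, A. Rakhlin. Efficient model-free exploration in low-rank MDPs. NeurIPS 2023.

[20] D. Misra, M. Henaff, A. Krishnamurthy, J. Langford. Kinematic state abstraction and provably efficient rich-observation reinforcement learning. ICML 2020.

[21] C. Riquelme, G. Tucker, J. Snoek. Deep Bayesian bandits showdown. ICLR 2018.

[22] D. Rohatgi, D. Foster. Necessary and sufficient oracles: Toward a computational taxonomy for reinforcement learning. COLT 2025.

[23] M. Uehara, X. Zhang, W. Sun. Representation learning for online and offline RL in low-rank MDPs. ICLR 2022.

[24] T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. ICLR 2023.

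[25] P. Xu, Z. Wen, H. Zhao, Q. Gu. Neural contextual bandits with deep representation and shallow exploration. ICLR 2022.

[26] Z. Yang, C. Jin, Z. Wang, M. Wang, M. Jordan. Provably efficient reinforcement learning with kernel and neural function approximations. NeurIPS 2020.

[27] X. Zhang et al. Efficient reinforcement learning in block MDPs: A model-free representation learning approach. ICML 2022.

## A LONG VERSION OF ALGORITHM 1

**Parameters.** Both theorems use
$$p=\frac1{100TH},\quad\omega=\frac{\varepsilon}{16KTH^2},\quad\zeta=\frac{p}{24K^3N},\quad\lambda=\frac1{R^2},\quad\eta=\frac{\zeta}{2R\sqrt\ell}.$$

For Theorem 4.2, set $T=\lceil8Hk/\varepsilon\rceil$, $\ell=k$ and $N=\lceil2(k+1)/(p\omega^2)\rceil$. These determine $\zeta$. With $q=q(\zeta)$ and $\tau=\tau(\zeta)$, set
$$m=\Big\lceil3k\ln\frac9\tau+3\ln\frac1p\Big\rceil,\quad\gamma=\frac{\tau}{4\sqrt{mq}},\quad C=\frac{k^{3/2}}{p\gamma},\quad L=\frac{Ck}{p\zeta},\quad R=KLC.$$

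For Theorem 4.4, set in this order
$$T=\Big\lceil\frac{64KB^2H^2}{\varepsilon^2}\Big\rceil,\quad R=\frac{2KB}{\sqrt p},\quad N=\Big\lceil KB^2\Big(\frac{3R}{p\omega^2}\Big)^4\Big\rceil,\quad\ell=\Big\lceil\frac{R^2}{p^2\zeta^2}\Big\rceil,\quad L=2\sqrt\ell.$$

**Regression.** For each coordinate and action, Step 2 runs the learner $\lceil\ln(dK/p)\rceil$ times at accuracy $\eta$. It keeps the output with the smallest estimated squared loss.

**Estimation.** Every estimate uses fresh episodes. Queries are estimated to within half their tolerance, and squared losses to within $\eta^2$. Suppose one pass through Steps 1–2 makes at most $Z$ estimates. An estimate of required accuracy $\alpha$ uses $\lceil16Z/(p\alpha^2)\rceil$ episodes. The averaged quantities have norm at most $4$. By Chebyshev's inequality, all $Z$ estimates are accurate with probability at least $1-p$, whatever $n$ is. The final values are estimated to within $\varepsilon/4$, with total failure probability at most $1/100$.

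**The learner for Theorem 4.4.** Run projected gradient descent on $\|\langle\boldsymbol W,\Phi_h\rangle-w\|_\nu^2$ over $\|\boldsymbol W\|\le B$, from $\boldsymbol 0$, with step size $1/(6\sqrt q)$. Output the average iterate's prediction, clipped to $[-1,1]$.

The gradient is $2B$ times the query $v^0=\langle\boldsymbol W,\Phi_h\rangle\Phi_h/B$, $v=-\Phi_h/B$. Each approximate gradient therefore has error at most $2B\tau$ and norm at most $6B$. For $w\in\mathcal F_h$, the standard regret bound for online gradient descent gives loss at most $6B^2/\sqrt q+4B^2\tau$. So this learner fits all of $\mathcal F_h$, with $q(\eta)=\lceil144B^4/\eta^4\rceil$ and $\tau(\eta)=\eta^2/(8B^2)$.

The resource bounds in both theorems follow from these choices. The learner's output depends only on its coins and on numerical answers, so evaluating $\phi_h$ never calls $V_{h+1}$ recursively.

## B PROOF

### B.1 PROOF OF THEOREMS 4.2 AND 4.4

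We use Lemmas C.1 and C.3, which hold in both settings.

**Error functions.** Fix a round $t$ and set $e_{H+1}=u_{H+1}=0$. Going backward in $h$, apply Lemma C.3 to $u=u_{h+1}$ to obtain $\boldsymbol\theta_h$. Define
$$\delta_h=|\phi_{h,0}-r_h-\mathbb P_hV_{h+1}|+|\mathbb P_hu_{h+1}-\boldsymbol\theta_h^\top\phi_h|,$$
$$e_h(s)=\min\{1,\max_a\delta_h(s,a)\},\qquad u_h(s)=\sum_a\mathbb P_he_{h+1}(s,a).$$
Each $u_h$ is nonnegative and is a sum of $K$ members of $\mathcal F_h$. It is determined before step $h-1$ is processed, as the lemma requires.

Suppose the conclusions of Lemma C.3 hold at steps $h,\dots,H$. Then $\mathbb E_{D_h}\delta_h\le5K\zeta$. Actions are uniform under $D_h$, so (2) gives
$$\mathbb E_{\nu_h}e_h\le5K^2\zeta,\qquad\mathbb E_{\nu_h}u_h=K\,\mathbb E_{\nu_h'}e_{h+1}\le10K^3\zeta.\tag{3}$$
Applying (2) once more,
$$\mathbb E_{D_h}|\boldsymbol\theta_h^\top\phi_h|\le\mathbb E_{\nu_h'}u_{h+1}+4K\zeta\le24K^3\zeta=p/N.$$

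The vector $\boldsymbol\theta_h$ is fixed before Step 3. We apply Markov's inequality to the last display and to Lemma C.3(c). With probability at least $1-2p$ over Step 3,
$$\sum_{i\le N}|\boldsymbol\theta_h^\top\phi_h(s_i,a_i)|\le1,\qquad\mathbb E_{D_h}\min\{1,\|\phi_h\|^2_{\boldsymbol A_h^{-1}}\}\le\omega^2.\tag{4}$$
All these events hold for all $(t,h)$ with probability at least $1-7THp=0.93$. We assume them from now on.

Since $\lambda\|\boldsymbol\theta_h\|^2\le1$, the first part of (4) gives $\|\boldsymbol\theta_h\|^2_{\boldsymbol A_h}\le2$. By Cauchy–Schwarz,
$$\boldsymbol\theta_h^\top\phi_h(s,a)\le\beta_h(s,a)\quad\text{for every }(s,a).\tag{5}$$

**Optimism.** We claim that $V_h^*-V_h\le e_h+u_h$ pointwise. This is trivial at $H+1$. If it holds at $h+1$, then by (5),
$$Q_h^*-Q_h\le\mathbb P_he_{h+1}+\mathbb P_hu_{h+1}+|\phi_{h,0}-r_h-\mathbb P_hV_{h+1}|-\beta_h\le u_h+\delta_h.$$
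The clipping interval contains $V_h^*$ and lies in $[0,1]$. Hence
$$V_h^*-V_h\le\min\{1,\,u_h+\max_a\delta_h\}\le u_h+e_h,$$
which proves the claim. Since $\nu_1$ is the initial distribution, (3) gives
$$J^*-\mathbb EV_1(s_1)\le15K^3\zeta.\tag{6}$$

**Overestimation.** Let $G_h^t(s)=\max_a\min\{1,\delta_h(s,a)+\beta_h(s,a)\}$. Let $a$ be the greedy action at $s$. We have $V_h(s)\le\min\{1,\max\{0,Q_h(s,a)\}\}$ and $r_h+\mathbb P_hV_{h+1}\ge0$. Therefore
$$V_h(s)-r_h(s,a)-\mathbb P_hV_{h+1}(s,a)\le G_h^t(s).$$
Telescoping along $\pi_{t+1}$ and using (6),
$$J^*-J(\pi_{t+1})\le15K^3\zeta+\sum_h\mathbb E_{\pi_{t+1}}G_h^t(s_h).\tag{7}$$
By (4) and Jensen's inequality, $\mathbb E_{\nu_h}G_h^t\le\kappa:=5K^2\zeta+2K\omega$. So (2) gives
$$\sum_{i\le t}\mathbb E_{\pi_i}G_h^t(s_h)\le TH\kappa.\tag{8}$$

**Summing over rounds.** Fix $h$ and let $f_t=G_h^t\prod_{t<j\le T}(1-G_h^j)$. These functions are nonnegative, and
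$$\sum_tf_t=1-\prod_t(1-G_h^t)\le1,\qquad G_h^t\le f_t+\sum_{j>t}G_h^j.$$
For $h\ge2$, draw one pair $(s_{h-1},a_{h-1})$ from each $\pi_{t+1}$, apply Lemma C.1 and take expectations. This gives $\sum_t\mathbb E_{\pi_{t+1}}f_t(s_h)\le\Gamma(T)$. For $h=1$ the sum is at most $1\le\Gamma(T)$. Since $j>t$ implies $t+1\le j$, inequality (8) yields
$$\sum_t\mathbb E_{\pi_{t+1}}G_h^t(s_h)\le\Gamma(T)+T^2H\kappa.$$

Averaging (7) over $t$,
$$\frac1T\sum_t\big(J^*-J(\pi_{t+1})\big)\le\frac{H\Gamma(T)}T+2KTH^2\omega+20K^3TH^2\zeta.$$
The first two terms are each at most $\varepsilon/8$. The third is at most $TH^2/N\le TH^2\omega\le\varepsilon/16$. Some $\pi_{t+1}$ is thus $\varepsilon/2$-optimal, and the Monte Carlo selection returns an $\varepsilon$-optimal policy. The total failure probability is at most $0.08$. $\square$

### B.2 PROOF OF COROLLARY 4.3

Each gradient is one query, and the added noise is part of the learner's coins. Compare the run with exact gradients to the run with any valid answering rule. Given the past iterates, the next noisy gradients are Gaussians with covariance $\sigma^2\boldsymbol I$ whose means differ by at most $\tau$. By the chain rule, the KL divergence between the two runs is at most $q\tau^2/(2\sigma^2)$. By Pinsker's inequality, their total variation distance is at most $\tau\sqrt q/(2\sigma)\le1/6$. The learner therefore succeeds with probability at least $2/3$. $\square$

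### B.3 PROOF OF PROPOSITION 4.1

Index the family by a password in $\{0,1\}^H$. The state at step $h$ is $(b_h,a_{h-1})$, where $a_0=0$ and the bit $b_h$ records whether all earlier actions match the password. The only reward is $1/H$, paid at step $H$ if all $H$ actions match. Let $\phi^\circ(s_h,a)$ be the one-hot encoding of $(a_{h-1},a)$.

The embeddings at $s_{h+1}$ determine $a_h$ and are determined by it. Before the first reward, every Bellman target is therefore a function of $a_h$, and so is linear in $\phi^\circ(s_h,a_h)$. This proves the first property.

For the second, draw the password uniformly. Until its first reward, the agent acts as it would in a rewardless environment that does not depend on the password. It therefore plays the password within $M$ episodes with probability at most $M2^{-H}\le1/2$. Otherwise its regret is $MJ^*$. $\square$

## C LEMMAS

**Lemma C.1.** *Let $\Gamma(j)=k$ in the setting of Theorem 4.2, and $\Gamma(j)=B\sqrt{Kj}$ in that of Theorem 4.4. For any pairs $(s_i,a_i)$ and any nonnegative functions $f_1,\dots,f_j$ with $\sum_if_i\le1$,*
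$$\sum_{i\le j}\mathbb P_hf_i(s_i,a_i)\le\Gamma(j).$$

*Proof.* In the first setting, the left side is the trace of the matrix $\big(\mathbb P_hf_{i'}(s_i,a_i)\big)_{i,i'}$. This matrix is nonnegative with row sums at most $1$, so its eigenvalues have modulus at most $1$. Its rank is at most $k$, so at most $k$ eigenvalues are nonzero.

In the second setting, draw independent uniform signs $\xi_i$ and let $f_\xi=\sum_i\xi_if_i$. Then $\|f_\xi\|_\infty\le1$, so $\mathbb P_hf_\xi(\cdot,a)\in\mathcal F_h$ for each $a$. The left side equals
$$\mathbb E\sum_i\xi_i\,\mathbb P_hf_\xi(s_i,a_i)\le B\sum_a\mathbb E\Big\|\sum_{i:a_i=a}\xi_i\Phi_h(s_i)\Big\|\le B\sum_a\sqrt{|\{i:a_i=a\}|}\le B\sqrt{Kj}.\quad\square$$

In the next two lemmas we fix $(t,h)$ and condition on everything computed earlier. We analyze an *idealized* run, in which any estimate that misses its required accuracy is replaced by the exact value. By Appendix A, it agrees with the real run with probability at least $1-p$.

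### C.1 WHAT ZERO-LABEL TRAINING REVEALS

**Lemma C.2.** *Consider the idealized run in the setting of Theorem 4.2, with $h<H$. Let $U$ be the span of the vectors $\mathbb P_h\boldsymbol v(s,a)$, so that $\dim U\le k$. With probability at least $1-p$, every $f\in\mathcal F_{h+1}$ has a vector $\boldsymbol x\in U$ with*
$$\|\boldsymbol x\|\le1/\gamma,\qquad\mathbb E_{D_h}|\mathbb P_hf-\boldsymbol x^\top\mathbb P_h\boldsymbol v|\le2\zeta.$$

*Proof.* Write $\nu'=\nu_h'$ and $\tau=\tau(\zeta)$. For $\psi:\mathcal S_h\times[K]\to[-1,1]$, let
$$w_\psi(s')=\mathbb E[\psi(s_h,a_h)\mid s_{h+1}=s'],\qquad(s_h,a_h)\sim D_h.$$
The signed measure $w_\psi\nu'$ lies in the span of the transition distributions. On the support of $\nu'$, the functions $w_\psi$ thus lie in the sup-norm unit ball of a space of dimension at most $k$. So some set $\mathcal W$ of at most $(9/\tau)^k$ of them is a $\tau/4$-net for all of them.

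The learner competes on each $\pm w_\psi$. In case (ii) this is assumed; we extend $w_\psi$ by zero off the support. In case (i) the emission probability cancels from the conditional expectation. Hence $w_\psi$ extends to a function of $z(s')$, which the learner fits.

*One run.* Call $w\in\mathcal W$ *relevant* if $c:=\mathbb E_{\nu'}[wf]$ satisfies $|c|>\zeta$ for some $f\in\mathcal F_{h+1}$. Say that a query *detects* $w$ if $\|\mathbb E_{\nu'}[wv]\|>\tau/2$. We claim that one zero-label run detects a given relevant $w$ with probability at least $1/3$.

Condition on the episodes used to answer that run's queries. This fixes an answering rule whose answers are within $\tau/2$ of $\mathbb E_{\nu'}v^0$. For each of the targets $w$ and $-w$, define a rule that copies these answers as long as no query detects $w$. From the first detecting query on, it answers exactly. Both rules are valid.

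Run the learner against all three rules with the same coins. With probability at least $1/3$, inequality (1) holds for both $w$ and $-w$. Suppose that, in addition, the zero-label run does not detect $w$. Then the three runs coincide and have the same output $\hat f$. Comparing with $\pm cf\in\mathcal F_{h+1}$, and using $\|f\|_{\nu'}\le1$,
$$2\|w\|_{\nu'}^2\le\|\hat f-w\|_{\nu'}^2+\|\hat f+w\|_{\nu'}^2\le2\|cf-w\|_{\nu'}^2+2\zeta^2\le2\|w\|_{\nu'}^2-2c^2+2\zeta^2.$$
This contradicts $|c|>\zeta$ and proves the claim.

*All runs.* The $m$ runs are independent. They detect every relevant $w\in\mathcal W$, except with probability $(9/\tau)^k(2/3)^m\le p$. Assume they do.

Suppose $\|\mathbb E_{\nu'}[w_\psi\boldsymbol v]\|\le\gamma$. Then each recorded query has $\|\mathbb E_{\nu'}[w_\psi v]\|\le\tau/4$. The net point nearest to $w_\psi$ is then undetected, and so is not relevant. It follows that $|\mathbb E_{\nu'}[w_\psi f]|\le\zeta+\tau/4\le2\zeta$ for all $f\in\mathcal F_{h+1}$. For every other $\psi$ we still have $|\mathbb E_{\nu'}[w_\psi f]|\le1$. Since $\mathbb E_{\nu'}[w_\psi f]=\mathbb E_{D_h}[\psi\,\mathbb P_hf]$, and likewise for $\boldsymbol v$, all $\psi$ and $f$ satisfy
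$$\mathbb E_{D_h}[\psi\,\mathbb P_hf]-\gamma^{-1}\big\|\mathbb E_{D_h}[\psi\,\mathbb P_h\boldsymbol v]\big\|\le2\zeta.\tag{9}$$

*Duality.* The function $(\boldsymbol x,\psi)\mapsto\mathbb E_{D_h}[\psi(\mathbb P_hf-\boldsymbol x^\top\mathbb P_h\boldsymbol v)]$ is continuous and affine in each argument. Let $\boldsymbol x$ range over the compact ball of radius $1/\gamma$ in $U$. The minimum over $\boldsymbol x$ is the left side of (9). The supremum over $\psi$ is $\mathbb E_{D_h}|\mathbb P_hf-\boldsymbol x^\top\mathbb P_h\boldsymbol v|$. Sion's minimax theorem lets us exchange the two, which completes the proof. $\square$

### C.2 THE LEARNED EMBEDDING

**Lemma C.3.** *In either setting, fix a sum $u$ of $K$ members of $\mathcal F_{h+1}$, with $u=0$ if $h=H$. With probability at least $1-5p$ over Steps 1–2 of the real run, the following hold.*

*(a) $\mathbb E_{D_h}|\phi_{h,0}-r_h-\mathbb P_hV_{h+1}|\le\zeta$.*

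*(b) Some $\boldsymbol\theta$ with $\|\boldsymbol\theta\|\le R$ has $\mathbb E_{D_h}|\mathbb P_hu-\boldsymbol\theta^\top\phi_h|\le4K\zeta$.*

*(c) The expectation over Step 3 of $\mathbb E_{D_h}\min\{1,\|\phi_h\|^2_{\boldsymbol A_h^{-1}}\}$ is at most $p\omega^2$.*

*Proof.* We spend probability $p$ on passing to the idealized run, $p$ on part (a), and $3p$ on part (b).

**Part (a).** Every regression target in Step 2 belongs to $\mathcal F_h$. With probability at least $1-p$, each of the $dK$ regressions has a run with error at most $\eta$. The selected output then has squared error at most $3\eta^2$, and hence error at most $2\eta\le\zeta$. This proves (a). Writing $\phi_h'$ for the last $\ell$ coordinates of $\phi_h$, it also gives
$$\mathbb E_{D_h}\|\phi_h'-\mathbb P_hg\|\le2\eta\sqrt\ell=\zeta/R.\tag{10}$$

**Part (b).** For $h=H$, take $\boldsymbol\theta=\boldsymbol 0$. For $h<H$, it suffices to find $\boldsymbol\theta'\in\mathbb R^\ell$ with
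$$\|\boldsymbol\theta'\|\le R,\qquad\mathbb E_{D_h}|\mathbb P_hu-\boldsymbol\theta'^\top\mathbb P_hg|\le3K\zeta.\tag{11}$$
Indeed, $\boldsymbol\theta=(0,\boldsymbol\theta')$ then satisfies (b) by (10).

*Setting of Theorem 4.2.* Sum Lemma C.2 over the $K$ terms of $u$. This gives $\boldsymbol x\in U$ with $\|\boldsymbol x\|\le K/\gamma$ and $\mathbb E_{D_h}|\mathbb P_hu-\boldsymbol x^\top\mathbb P_h\boldsymbol v|\le2K\zeta$.

The space $U$ is independent of $\boldsymbol\Xi$. In an orthonormal basis of $U$, the restriction of $\boldsymbol\Xi$ is a Gaussian matrix with $k$ rows and at most $k$ columns. The distance from one column to the span of the others is at least the absolute value of a standard normal variable. So with probability at least $1-p$, all these distances are at least $p/k$. Every unit vector has a coordinate of size at least $k^{-1/2}$, so the least singular value is at least $p/k^{3/2}$. Hence there is $\boldsymbol y\in\mathbb R^k$ with $\|\boldsymbol y\|\le KC$ and
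$$\boldsymbol y^\top\boldsymbol\Xi\,\mathbb P_h\boldsymbol v=\boldsymbol x^\top\mathbb P_h\boldsymbol v\quad\text{everywhere}.$$

Next, $\|\boldsymbol\Xi\boldsymbol v-Lg\|\le\|\boldsymbol\Xi\boldsymbol v\|^2/L$. Since $\|\boldsymbol v\|\le1$, the right side has mean at most $k/L$ over $\boldsymbol\Xi$. With probability at least $1-p$, therefore, $\mathbb E_{\nu_h'}\|\boldsymbol\Xi\boldsymbol v-Lg\|\le k/(pL)=\zeta/C$. The vector $\boldsymbol\theta'=L\boldsymbol y$ satisfies (11).

*Setting of Theorem 4.4.* Write $u=\langle\boldsymbol W,\Phi_{h+1}\rangle$ with $\|\boldsymbol W\|\le KB$. Set $\boldsymbol\theta'=2\boldsymbol\Xi\boldsymbol W/\sqrt\ell$ and $\tilde g=\boldsymbol\Xi\Phi_{h+1}/(2\sqrt\ell)$, so that $g=\Pi(\tilde g)$. Three bounds hold in expectation over $\boldsymbol\Xi$.

- We have $\mathbb E\|\boldsymbol\theta'\|^2=4\|\boldsymbol W\|^2\le pR^2$.
- At each state, $\boldsymbol\theta'^\top\tilde g$ has mean $u$ and variance at most $2\|\boldsymbol W\|^2/\ell$. Thus $\mathbb E|u-\boldsymbol\theta'^\top\tilde g|\le R/\sqrt\ell\le p\zeta$.
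- At each state, $\|\tilde g\|^2$ has mean at most $1/4$ and variance at most $1/\ell$. Also $\|\tilde g-g\|\le(\|\tilde g\|^2-1)_+$. Thus $\mathbb E\|\tilde g-g\|\le1/\sqrt\ell\le p\zeta/R$.

Average the last two bounds over $\nu_h'$ and apply Markov's inequality three times. With probability at least $1-3p$, we get $\|\boldsymbol\theta'\|\le R$ and $\mathbb E_{\nu_h'}|u-\boldsymbol\theta'^\top g|\le2\zeta$. Jensen's inequality gives (11).

**Part (c).** Add one independent pair from $D_h$ to the $N$ pairs of Step 3. Let $\boldsymbol Y$ have the $N+1$ embeddings as rows, and let $\sigma_j$ be its singular values. Suppose the extra row has $\|\phi_h\|^2_{\boldsymbol A_h^{-1}}=x$. By the Sherman–Morrison formula, its squared norm under $(\lambda\boldsymbol I+\boldsymbol Y^\top\boldsymbol Y)^{-1}$ is $x/(1+x)\ge\frac12\min\{1,x\}$. The rows are exchangeable, so the quantity in (c) is at most
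$$\frac2{N+1}\,\mathbb E\sum_j\frac{\sigma_j^2}{\sigma_j^2+\lambda}.\tag{12}$$
In the setting of Theorem 4.2, this is at most $2(k+1)/N\le p\omega^2$.

In the setting of Theorem 4.4, use $\sigma^2/(\sigma^2+\lambda)\le R\sigma/2$. Then (12) is at most $R\,\mathbb E\|\boldsymbol Y\|_*/(N+1)$, where $\|\cdot\|_*$ is the nuclear norm.

Let $\boldsymbol Y_0$ have rows $\mathbb P_hg(s_i,a_i)$. By duality, $\|\boldsymbol Y_0\|_*=\sum_i\boldsymbol o_i^\top\mathbb P_hg(s_i,a_i)$, where the $\boldsymbol o_i$ are the rows of a matrix of operator norm at most $1$. The functions $f_i=(\boldsymbol o_i^\top g)^2$ sum to at most $\|g\|^2\le1$. By Jensen's inequality, Cauchy–Schwarz and Lemma C.1,
$$\|\boldsymbol Y_0\|_*\le\sum_i\sqrt{\mathbb P_hf_i(s_i,a_i)}\le\sqrt{(N+1)\,\Gamma(N+1)}.$$
The first column of $\boldsymbol Y$ adds at most $\sqrt{N+1}$ to the nuclear norm. By (10), the regression errors add at most $(N+1)\zeta/R$ in expectation. Since $\zeta\le1/N$, (12) is at most
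$$R\Big(\frac{KB^2}N\Big)^{1/4}+\frac R{\sqrt N}+\zeta\le3R\Big(\frac{KB^2}N\Big)^{1/4}\le p\omega^2.\qquad\square$$
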